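# Sampling Graph Patterns by Frequency: Hardness on Cacti and Rapid Mixing on Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that frequency-based pattern sampling, which is easy for itemsets, does not extend to graphs. Unless NP = RP, connected subgraph patterns cannot be sampled by frequency in polynomial time, even approximately. This holds even if the dataset is a single unlabeled cactus of bounded diameter whose cycles all have one prescribed length. The number of patterns of such a cactus with N vertices is NP-hard to approximate within a factor $2^{N^{1-\varepsilon}}$. Both results also hold for subtree patterns and, for even cycle lengths of at least six, for connected induced patterns.

Without cycles the situation is reversed. On the isomorphism classes of rooted subtrees of any one tree, the Metropolis walk that adds and deletes leaves mixes in polynomial time. This gives exact frequency-based sampling from datasets of forests in expected polynomial time, with a large exponent. Assuming NP ≠ RP, a graph class closed under subgraphs and under gluing at a vertex therefore admits efficient frequency-based sampling of connected subgraphs if and only if it contains only forests.

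## 1. INTRODUCTION

This paper studies how far controlled pattern sampling carries over from itemsets to graphs. Boley, Lucchese, Paurat, and Gärtner [7] showed that an itemset can be drawn exactly in proportion to its frequency in two steps. One first chooses a data record in proportion to the number of patterns it contains, and then chooses one of these patterns uniformly. The recipe has since been adapted to sequences [14] and to interval patterns [5].

Graphs were the setting of some of the earliest pattern samplers [1, 11]. Yet we know of no graph pattern sampler that guarantees both a polynomial running time and the frequency distribution. We show that none exists unless NP = RP, and we locate the obstacle. More precisely:

- For every fixed ℓ ≥ 3, sampling connected subgraph or subtree patterns by frequency is intractable unless NP = RP. This holds already for one unlabeled graph whose blocks are edges and ℓ-cycles, and even if total variation error 1/2 is allowed (Theorem 1).
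- For every labeled rooted tree, of any degree and depth, the walk of Al Hasan and Zaki [1] on the rooted subtree patterns of that tree mixes in polynomial time (Theorem 5). This yields an exact two-step procedure for datasets of forests (Theorem 8).

Together these results classify all graph classes that are closed under subgraphs and under gluing at a vertex (Corollary 9). Outerplanar graphs, graphs of treewidth two, and graphs of any fixed minimum girth are all on the hard side.

After explaining where the difficulty lies and reviewing earlier work, we fix notation and state the results we cite (Sec. 2). We then prove hardness (Sec. 3), give the sampling algorithms (Sec. 4), and close with open questions (Sec. 5).

### 1.1 Patterns and Occurrences

The usual hardness arguments do not decide our problem. Subgraph isomorphism is NP-hard, but a two-step procedure need not evaluate the support of any pattern. The connected subgraphs of a cactus, taken as subsets, can be counted and sampled by dynamic programming. The frequent patterns of graphs of bounded treewidth can even be listed in incremental polynomial time [17].

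The difficulty is that a pattern counts once per record, however often it occurs there. Seen from a root vertex, a pattern is a multiset of branches. In a tree, each neighbor of the root supplies at most one branch. The possible multisets then form a polymatroid, and we exploit its log-concavity. A cycle through the root, however, can supply either one branch or two. This creates additive relations between branch types, and we use these relations to encode independent sets.

### 1.2 Related Work

Chaoji et al. [11] generate random maximal frequent subgraphs without prescribing their distribution. Al Hasan and Zaki [1] prescribe the limit distribution of a walk on the pattern order, but do not prove a polynomial worst-case mixing time. Boley and Grosskreutz [6] prove hardness for itemsets under a minimum frequency threshold. Our hardness result needs no threshold.

Goldberg and Jerrum [16] show that counting the non-isomorphic subtrees of a tree exactly is #P-complete. Hence the record weights of the two-step recipe are hard to compute even for trees. This does not settle the complexity of sampling. Read-McFarland and Štefankovič [24] prove hardness of sampling connected subgraphs as subsets, without identifying isomorphic ones. Ordered trees can be handled with the tree automata of Arenas et al. [3].

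Our mixing proof builds on Lorentzian polynomials [8, 9] and on the down-up walk of Anari et al. [2]. Chen and Wang [12] prove rapid mixing on polymatroids for weights with factorials in the denominator. Uniformly weighted polymatroid bases can be approximately counted in time polynomial in the size of the ground set [22]. We need uniform weights on exponentially large ground sets, nested to unbounded depth.

Several devices are borrowed. Removing factorials by integrating against exponential variables appears in Barvinok's work on contingency tables [4]. Making chosen structures dominate a count, and estimating a count through nested ratios, go back to Jerrum, Valiant, and Vazirani [18]. Correcting for multiplicity by rejection is due to Karp, Luby, and Madras [19].

## 2. PRELIMINARIES

Graphs are finite and simple. They may carry vertex labels, which isomorphisms must preserve. We write $|G|$ for the number of vertices. An **ℓ-cactus** is a connected graph in which every block is an edge or a cycle of length ℓ.

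A **pattern** is an isomorphism class of nonempty connected graphs. The **pattern space** $\mathcal L(G)$ consists of the classes of the connected subgraphs of $G$ in the **subgraph language**, of its subtrees in the **subtree language**, and of its connected induced subgraphs in the **induced language**. The three languages coincide on forests.

A **dataset** $\mathcal D$ is a multiset of nonempty graphs, called records, with $\|\mathcal D\|$ vertices in total. The **frequency** of a pattern $P$ is the fraction of records $D$ with $P\in\mathcal L(D)$. For a single record $G$, sampling by frequency thus means sampling uniformly from $\mathcal L(G)$.

Logarithms are binary. We treat multisets as integer vectors, write $M+t$ for adding one element, and put $M!=\prod_t M_t!$. For nonnegative weights $w$ on a finite set, the **unnormalized variance** of a function $\varphi$ is

$$V_w(\varphi)=\min_b\sum_x w(x)(\varphi(x)-b)^2 .$$

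It is monotone in $w$. For unit weights on a set $\Omega$ we write $V_\Omega$, and then $V_\Omega(\varphi)=|\Omega|^{-1}\sum_{\{x,y\}\subseteq\Omega}(\varphi(x)-\varphi(y))^2$.

A set $\Omega$ of multisets of equal size is **M-convex** if it has the following exchange property. Whenever $M,M'\in\Omega$ and $M_t>M'_t$, there is a $y$ with $M_y<M'_y$ such that $M-t+y$ and $M'+t-y$ lie in $\Omega$. For nonempty finite sets $S_1,\dots,S_d$, the **sum**

$$S_1+\dots+S_d=\{t_1+\dots+t_d: t_i\in S_i\}$$

is M-convex [21]. We call weights $c$ on the multisets of size $k$ **Lorentzian** if $f_c(g)=\sum_Q c(Q)g^Q/Q!$ is a Lorentzian polynomial in the sense of [8].

We use the following known results.

**(F1)** There is a $\gamma>0$ for which the following is NP-hard [13]: given a cubic graph with $n$ vertices and a number $\alpha_0$, distinguish independence number $\alpha\ge\alpha_0$ from $\alpha\le\alpha_0-\gamma n$.

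**(F2)** Unit weights on an M-convex set are Lorentzian [8, Thm. 3.10]. Lorentzian polynomials are log-concave on the positive orthant. They are closed under partial derivatives, positive rescaling of variables, and polarization [8]. Weights remain Lorentzian if two ground elements are merged and the weights of multisets that become equal are added [9, Lemma 4.8].

**(F3)** If $\sum_Q w(Q)g^Q$ is a Lorentzian polynomial of degree $k\ge1$, then

$$V_w(\varphi)\le\sum_{|Q'|=k-1}\ \min_b\sum_t (Q'_t+1)\,w(Q'+t)\,(\varphi(Q'+t)-b)^2 .$$

For multiaffine polynomials this is the spectral gap $1/k$ of the down-up walk [2, Thm. 1.1]. The general case follows by polarizing and letting $b$ depend only on $Q'$.

**(F4)** If a probability density $e^{-W}$ on a convex set satisfies $\nabla^2W\succeq2\beta I$, then $\operatorname{Var}\psi\le(2\beta)^{-1}\mathbb E|\nabla\psi|^2$ [10].

**(F5)** Consider a lazy symmetric chain on at most $2^n$ states with spectral gap $n^{-O(1)}$. If steps take polynomial time and the transition matrix is computable in time $2^{O(n)}$, then an exactly uniform state can be drawn in expected polynomial time [15, Thm. 1].

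**(F6)** Suppose one can simulate an irreducible chain on a known finite state set, without knowing its transition probabilities. Then an exactly stationary state can be drawn with an expected number of steps that is at most a constant times the cover time [23].

## 3. HARDNESS ON CACTI

We begin with the negative result.

**THEOREM 1.** *Fix $\ell\ge3$ and $0<\varepsilon<1$. Consider the subgraph language, the subtree language, or, if $\ell\ge6$ is even, the induced language. The following hold for unlabeled ℓ-cacti $G$ of diameter $O(\ell)$.*

*(i) Unless NP = RP, no algorithm with polynomial expected running time samples from $\mathcal L(G)$ within total variation distance $1/2$ of the uniform distribution.*

*(ii) It is NP-hard to approximate $|\mathcal L(G)|$ within a factor $2^{|G|^{1-\varepsilon}}$.*

The reduction has three layers. Uniform patterns simulate labeled spanning subgraphs weighted by their symmetries. These in turn simulate geometric weights on a monoid of integer vectors. Finally, a suitable monoid puts almost all of its weight on vectors that encode large independent sets.

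### 3.1 From Patterns to Spanning Subgraphs

A **shape** of a labeled cactus $S$ is an isomorphism class $F$ of connected spanning subgraphs of $S$. In the subtree language only spanning trees count as shapes. The **weight** of $F$ is $1/|\mathrm{Aut}\,F|$.

The idea is to attach a large tree to every vertex of $S$. A typical pattern then contains all vertices of $S$, and the part of each attached tree that it retains reveals the label.

**PROPOSITION 2.** *Let $S$ be a labeled ℓ-cactus, or an $(\ell/2)$-cactus for the induced language, with a sufficiently large number ν of vertices. In polynomial time one can construct an unlabeled ℓ-cactus $G$ of diameter $O(\operatorname{diam}S)$ and a number $N$ with the following property. There are a number $N^*\in[N/2,N]$ and a set of patterns, called regular, such that:*

*(a) all but a $2^{-\nu}$ fraction of $\mathcal L(G)$ is regular;*

*(b) each regular pattern determines a shape of $S$, computable in polynomial time;*

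*(c) exactly $N^*/|\mathrm{Aut}\,F|$ regular patterns have shape $F$.*

**PROOF.** We first treat the two non-induced languages. Assume that the labels lie in $\{1,\dots,\nu\}$, and let $z=\nu^3$. Give each vertex with label $a$ a set of $(a+2)z$ new neighbors, each with $z$ leaves of its own. Erasing the labels yields $G$.

A *decoration* of a vertex of $S$ is an isomorphism class of rooted subtrees of the tree attached to it. Equivalently, it is a multiset of at most $(a+2)z$ numbers from $\{0,\dots,z\}$. There are $N_a=\binom{(a+3)z+1}{z+1}\ge2^z$ decorations. Call one *full* if it has more than $(a+1)z$ members. The fraction that is not full is

$$\prod_{i=1}^{z+1}\frac{(a+1)z+i}{(a+2)z+i}\le e^{-z/(\nu+4)} .$$

Let $N$ be the number of ways to assign decorations to all vertices of $S$. Let $N^*$ count the *good* assignments, in which all decorations are full and pairwise distinct. A union bound gives $N^*=(1-2^{-\Omega(\nu^2)})N$. Call a pattern regular if it arises from a shape and a good assignment.

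In a regular pattern, the vertices of $S$ are exactly those of degree greater than $z+1$. The number of their other neighbors determines their labels. This proves (b). Two good assignments on the same spanning subgraph give the same pattern if and only if they differ by an automorphism of that subgraph. The automorphisms act freely because the decorations are distinct. This proves (c).

At most $z+1$ patterns arise from subgraphs that avoid $S$. Every other irregular pattern arises from one of at most $2^{3\nu}$ subgraphs of $S$, and either misses a vertex of $S$ or has an assignment that is not good. So the number of irregular patterns is at most

$$z+1+2^{3\nu}(2^{-z}N+N-N^*)=2^{-\Omega(\nu^2)}N .$$

There are at least $N^*/\nu!$ regular patterns, and (a) follows.

For the induced language, also subdivide every edge of $S$ by an undecorated vertex. Deleting that vertex takes the place of deleting the edge. In a regular pattern, the subdivision vertices are the low-degree vertices with two high-degree neighbors. The rest of the argument is unchanged. □

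### 3.2 From Spanning Subgraphs to Monoids

All graphs in the rest of this section contain a vertex $r$ with a label of its own. A **branch** is a connected graph that remains nonempty and connected when $r$ is removed. Its **type** $t$ is its isomorphism class. Let $a_t$ be its number of automorphisms and $\langle t\rangle$ its number of vertices other than $r$. Up to isomorphism, a connected graph is a multiset $M$ of types glued at $r$. It has $\prod_t M_t!\,a_t^{M_t}$ automorphisms.

A **gadget** is a branch $Y$ that is an ℓ-cactus. Its **options** are its shapes, viewed as multisets of types. Consider a finite family of gadgets of bounded size, with rational parameters $\lambda_Y\in(0,1)$. Suppose that their options are divided into **active** and **idle** ones so that:

- **(G1)** All types in active options are trees. We call these the active types.
- **(G2)** Every gadget has an idle option. Every idle option is a single type that occurs in no other option of any gadget.

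We use integer vectors with one coordinate for each gadget and one for each active type. An active option $o$ of $Y$ gives the **generator** $Y+o$. Let $\Sigma$ be the set of all finite sums of generators, including $0$. For any vector $s$ put

$$\lambda(s)=\prod_Y\lambda_Y^{s_Y},$$

and extend λ to sets by summation. A vector with many representations as a sum is counted only once.

Let $g_Y$ be the sum of $1/a_t$ over the idle options $t$ of $Y$. Choose a positive integer $B$ for which

$$B_t=B^{\langle t\rangle}/a_t\qquad\text{and}\qquad k_Y=\lambda_Y\,g_Y\,B^{\langle Y\rangle}$$

are integers for all active types $t$ and all gadgets $Y$. Let $b$ be the least of these integers. Form the ℓ-cactus $S$ by gluing at $r$ exactly $k_Y$ copies of each gadget $Y$ and $B_t$ copies of each active type $t$. The latter copies serve as padding, which makes the weight of one further branch almost constant.

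The **profile** $s$ of a shape of $S$ records the number $s_Y$ of copies of $Y$ that take an active option, and the number $s_t$ of branches of type $t$ beyond $B_t$. By (G2), the profile can be read off from the shape.

**PROPOSITION 3.** *Every profile lies in Σ. For $s\in\Sigma$, the total weight $w(s)$ of the shapes with profile $s$ satisfies*

$$\bigl(1-\|s\|_1^2/b\bigr)\,\lambda(s)\ \le\ w(s)/w(0)\ \le\ \lambda(s).$$

**PROOF.** By (G1), the padding is present in every shape. Hence a shape corresponds to a vector $s\in\Sigma$ with all $s_Y\le k_Y$, together with a multiset of $k_Y-s_Y$ idle options for each $Y$. By (G2), this correspondence is a bijection.

If some $s_Y>k_Y$, then $w(s)=0$ and the claim is trivial. Otherwise the multinomial theorem gives

$$w(s)=\prod_t\frac{a_t^{-(B_t+s_t)}}{(B_t+s_t)!}\ \prod_Y\frac{g_Y^{\,k_Y-s_Y}}{(k_Y-s_Y)!}.$$

Options are spanning, so $\sum_t s_t\langle t\rangle=\sum_Y s_Y\langle Y\rangle$. The powers of $B$ therefore cancel, and

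$$\frac{w(s)}{w(0)}=\lambda(s)\prod_t\prod_{i=1}^{s_t}\frac{B_t}{B_t+i}\ \prod_Y\prod_{i=0}^{s_Y-1}\Bigl(1-\frac i{k_Y}\Bigr).$$

The factors after $\lambda(s)$ lie in $[0,1]$, and their distances from $1$ sum to at most $\|s\|_1^2/b$. □

### 3.3 From Monoids to Independent Sets

Let $X$ be a cubic graph with $n$ vertices and independence number α. Fix an integer $K\ge6$ with $K^\gamma\ge128$. For the induced language, read $\ell/2$ for ℓ in the construction of $S$.

Each vertex of $X$ gets a gadget that, when active, picks a number from $\{0,\dots,K\}$ for each incident edge. Further gadgets ensure that, up to a controlled error, only the sum of the numbers picked for an edge affects the count. Two adjacent active vertices then produce far fewer vectors than two non-adjacent ones.

**Types.** For an edge $e$ of $X$, take a path labeled $(e,1),\dots,(e,\ell-1)$. Joining $r$ to its first or its last vertex gives the types $p_e^+$ and $p_e^-$.

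For a vertex $u$ of $X$, the *stem* is the path $r,(u,1),\dots,(u,\ell-2)$, and its last vertex is the *hub*. A multiset $C$ of types $p_e^\pm$ with $e\ni u$ is *admissible* if $C(p_e^+)+C(p_e^-)\le K$ for all three edges. It is *complete* if equality holds for all three. The type $[u,C]$ is the stem with the paths in $C$ attached to the hub instead of to $r$.

**Choice gadgets.** The gadget $Y_u$ is the stem of $u$ together with $K$ cycles through the hub for each $e\ni u$. The other vertices of such a cycle are labeled $(e,1),\dots,(e,\ell-1)$ in order.

The active options are the types $[u,C]$ with $C$ complete. They arise by cutting every cycle next to the hub. All other options are idle. Cutting the cycles elsewhere shows that some idle option is a tree.

**Split gadgets.** For each $u$ and each nonempty admissible $C$, fix one $p\in C$. The gadget $Y_{u,C}$ is $[u,C]$ with a new edge from $r$ to the hub's neighbor in one copy of $p$. This closes an ℓ-cycle. The active options are:

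1. $[u,C]$, obtained by deleting the new edge;
2. $[u,C-p]+p$, obtained by deleting the edge between the hub and $p$;
3. for $1\le i\le\ell-3$, the option obtained by deleting the edge between $(u,i)$ and $(u,i+1)$. It consists of a proper initial part of the stem and one further type $t_{u,C,i}$.

Deleting the edge between $r$ and $(u,1)$ is an idle option. So is deleting nothing, where the language allows it.

Condition (G1) is clear. For (G2), consider the types that contain a hub. If $r$ has a neighbor with a label $(e,\cdot)$, then the type determines the split gadget and the deleted edge, if any. Otherwise it is either some $[u,C]$ or an idle option of $Y_u$. This proves (G2). It also shows that each $t_{u,C,i}$ occurs in only one option.

Let $\Gamma$ be the set of generators of the split gadgets, and let $m=|\Gamma|=O(n)$. Put

$$\lambda_{Y_u}=K^{-2},\qquad \lambda_{Y_{u,C}}=\theta=1-\frac1{2m}.$$

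All gadgets have constant size. So we can choose $B=O(n^4)$ with $b\ge18(4m^2+n)^2$, and then $S$ has polynomial size and diameter $O(\ell)$.

The **active set** of a profile $s$ is $\{u: s_{Y_u}>0\}$. For a vertex set $x$ of $X$ that spans $e(x)$ edges, put $\mathrm{val}(x)=|x|-e(x)$. Deleting one endpoint of each such edge shows that $\mathrm{val}(x)\le\alpha$.

**PROPOSITION 4.** *Let $W(x)$ be the total weight of the shapes with active set $x$, and let $W_0=w(0)(2m)^m$. Then $W(x)\le32^nK^{\mathrm{val}(x)}W_0$ for all $x$. If $x$ is a maximum independent set, then $W(x)\ge K^\alpha W_0/4$.*

**PROOF.** The vectors in Γ are linearly independent. Indeed, in a vanishing combination the options of the third kind have coefficient zero, because of the types $t_{u,C,i}$. The first two options of each gadget then have opposite coefficients. If some of these are nonzero, take such a gadget $Y_{u,C}$ with $|C|$ maximal. The coordinate $[u,C]$ then fails to cancel.

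Consequently, the monoid $\Sigma_0$ generated by Γ has weight $\lambda(\Sigma_0)=(1-\theta)^{-m}=(2m)^m$.

*Upper bound.* The difference of the first two generators of $Y_{u,C}$ is $[u,C]-[u,C-p]-p$. Let σ be the sum of all vectors in Γ, so that $\lambda(\sigma)=\theta^m\ge1/2$. Removing the members of $C$ one by one uses each split gadget at most once. Hence

$$[u,C]\ \in\ [u,\emptyset]+C-\sigma+\Sigma_0. \tag{1}$$

Fix the numbers $j_u=s_{Y_u}$, and let $|j|$ be their sum. Apply (1) to each choice generator in a representation of $s\in\Sigma$. The multisets $C$ involved contain altogether $K(j_u+j_v)$ paths for the edge $e=uv$. Their sum is therefore determined by the number of copies of each $p_e^+$.

Thus the vectors $s$ with the given $j$ are covered by $\prod_{uv}(1+K(j_u+j_v))$ translates of $\Sigma_0$. Each translate has weight at most $(2K^{-2})^{|j|}\lambda(\Sigma_0)$.

If $j$ has support $x$, then exactly $3|x|-e(x)$ edges meet $x$. The number of translates is therefore at most

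$$K^{3|x|-e(x)}\prod_u(1+j_u)^3\le K^{3|x|-e(x)}\,8^{|j|}.$$

Summing over all $j$ with support $x$ and applying Proposition 3 gives

$$W(x)/W_0\le K^{3|x|-e(x)}(32K^{-2})^{|x|}\le32^nK^{\mathrm{val}(x)} .$$

*Lower bound.* Define a linear map Φ into $\mathbb Z^{E(X)}$ as follows. It sends $p_e^+$ to the unit vector of $e$, and it sends $p_e^-$ to $0$. It sends $[u,C]$ and $t_{u,C,i}$ to $\Phi(C)$, and $Y_{u,C}$ to $-\Phi(C)$. All other coordinates go to $0$. Then Φ vanishes on Γ.

Let $x$ be a maximum independent set. Choosing one generator of $Y_u$ for each $u\in x$ gives $(K+1)^{3\alpha}$ sums with distinct images under Φ. The corresponding translates of $\Sigma_0$ are disjoint, and each has weight $K^{-2\alpha}\lambda(\Sigma_0)$.

Under the normalized weights on $\Sigma_0$, the multiplicities of the $m$ generators are independent geometric variables. Their sum has mean less than $2m^2$. By Markov's inequality, at least half the weight of each translate lies on sums of at most $4m^2+n$ generators. Every generator has norm at most $3$, so these vectors satisfy $\|s\|_1^2/b\le1/2$. Proposition 3 completes the proof. □

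**PROOF OF THEOREM 1.** Let $G$ be the cactus that Proposition 2 constructs from $S$.

(i) Suppose that $\alpha\ge\alpha_0$. By Proposition 4, a uniform regular pattern has $\mathrm{val}(x)\le\alpha_0-\gamma n$ with probability at most $4\cdot64^nK^{-\gamma n}\le4\cdot2^{-n}$.

Run the assumed sampler, stopping it after ten times its expected time bound. Decode $x$, and accept if $\mathrm{val}(x)>\alpha_0-\gamma n$. This accepts with probability at least $0.4-o(1)$. If $\alpha\le\alpha_0-\gamma n$, it never accepts. By (F1), NP = RP.

(ii) Propositions 2 and 4 give

$$K^\alpha/8\ \le\ |\mathcal L(G)|/(NW_0)\ \le\ 2\cdot64^nK^\alpha ,$$

and $NW_0$ is computable in polynomial time. The two cases of (F1) are separated by a factor of at least $2^n/16$. So it is NP-hard to compute $\log|\mathcal L(G)|$ within additive error $O(\log n)$.

To amplify the gap, let $k=\lceil|G|^{1/\varepsilon}\rceil$. Form $G'$ by joining a new vertex to the vertex $r$ in each of $k$ copies of $G$. The number $L$ of patterns of $G$ rooted at $r$ lies between $|\mathcal L(G)|/2$ and $|G|\,|\mathcal L(G)|$. The graph $G'$ has $\binom{L+k}{k}$ patterns rooted at the new vertex. Forgetting the root loses a factor of at most $|G'|$, and at most $|\mathcal L(G)|$ patterns come from subgraphs that avoid the new vertex. Hence

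$$k^{-1}\log|\mathcal L(G')|=\log|\mathcal L(G)|\pm O(\log n).$$

Since $|G'|^{1-\varepsilon}=O(k)$, an approximation as in (ii) would determine $\log|\mathcal L(G)|$ within $O(\log n)$. □

The exceptional fraction of patterns in (i) is $2^{-\Omega(n)}$. Hence (i) also holds for all positive weights on $\mathcal L(G)$ whose ratios are polynomially bounded. This includes area, that is, frequency times size, and every power of frequency.

## 4. SAMPLING ALGORITHMS FOR TREES

We now turn to graphs without cycles. For a labeled rooted tree $T$, let $\mathcal R(T)$ consist of the empty tree $\circ$ and the rooted isomorphism classes of the subtrees that contain the root. Two members are **neighbors** if one arises from the other by deleting a childless vertex.

Membership in $\mathcal R(T)$ can be tested in polynomial time [20]. If $|T|=n$, each member has at most $2n^2$ neighbors, and these can be listed in polynomial time. Algorithm 1 is a lazy version of the uniform walk of [1] on this pattern space.

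**Algorithm 1** Leaf Walk (one step)

```
Require: rooted tree T, current pattern P in R(T)
Returns: next pattern

1. with probability 1/2 return P
2. draw a neighbor P' of P in R(T) uniformly
3. with probability min(1, deg(P)/deg(P')) return P', else return P
```

Let $\mathcal E(\varphi)$ be the sum of $(\varphi(P)-\varphi(P'))^2$ over all pairs of neighbors. Let $\kappa(T)$ be the least number with $V_{\mathcal R(T)}(\varphi)\le\kappa(T)\mathcal E(\varphi)$ for all φ.

**THEOREM 5.** *Every labeled rooted tree $T$ with $n\ge2$ vertices has $\kappa(T)\le n^{O(1)}$. Consequently, from any start, the leaf walk is within total variation distance ε of the uniform distribution on $\mathcal R(T)$ after $n^{O(1)}\log(2/\varepsilon)$ steps.*

The second statement follows from the first. The walk is lazy and symmetric, has at most $2^n$ states, and has spectral gap at least $1/(4n^2\kappa(T))$.

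For the first statement, let $T_1,\dots,T_d$ be the subtrees at the children of the root. Then

$$\mathcal R(T)\setminus\{\circ\}\ \cong\ \mathcal R(T_1)+\dots+\mathcal R(T_d).$$

We first bound variances on one such sum. We then show that the losses over all levels of the tree multiply to a polynomial.

### 4.1 Sums of Sets

Applied to $f_c$, inequality (F3) concerns the weights $c(Q)/Q!$. We remove the factorials at a cost that does not depend on the size of the ground set.

**PROPOSITION 6.** *Lorentzian weights $c$ on multisets of size $k\ge1$ satisfy*

$$V_c(\varphi)\le O(k^7)\sum_{|Q'|=k-1}\min_b\sum_t c(Q'+t)(\varphi(Q'+t)-b)^2 .$$

**PROOF.** Let $\delta=1/(8k)$ and $\beta=1/(48k^2)$. Let $p$ be the probability density proportional to $e^{-y-\beta y^2}$ on $[\delta,\infty)$. Its $j$-th moment is $j!\,I_j/I_0$, where

$$I_j=\mathbb E\bigl[\mathbf 1_{Z\ge\delta}\,e^{-\beta Z^2}\bigr],\qquad Z\sim\mathrm{Gamma}(j+1).$$

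We have $1-\delta-\beta(j+1)(j+2)\le I_j\le1$. So for $|Q|=k$, both $\prod_{t:Q_t>0}I_{Q_t}$ and $I_0^k$ lie in $[3/4,1]$.

Draw $(Q,g)$ with density proportional to $w_g(Q)\prod_tp(g_t)$, where $w_g(Q)=c(Q)g^Q/Q!$. Integrating out $g$ gives weights $\tilde c$ with $\frac34c\le\tilde c\le\frac43c$.

The marginal density of $g$ is proportional to $f_c(g)\prod_tp(g_t)$. By (F2), it satisfies the hypothesis of (F4). The function $\psi(g)=\mathbb E[\varphi\mid g]$ has derivatives $\partial_t\psi=\operatorname{Cov}(\varphi,Q_t\mid g)/g_t$. Since $\sum_tQ_t^2\le k^2$, the Cauchy–Schwarz inequality gives $|\nabla\psi|^2\le k^2\delta^{-2}\operatorname{Var}(\varphi\mid g)$. Therefore

$$\operatorname{Var}\varphi=\mathbb E\operatorname{Var}(\varphi\mid g)+\operatorname{Var}\psi\le O(k^6)\,\mathbb E\operatorname{Var}(\varphi\mid g).$$

In unnormalized form this reads $V_{\tilde c}(\varphi)\le O(k^6)\int V_{w_g}(\varphi)\prod_tp(g_t)\,dg$. Apply (F3) to $w_g$, choosing the numbers $b$ independently of $g$ and using $Q'_t+1\le k$. Integration turns $w_g$ into $\tilde c$, which proves the claim. □

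Now let $\Omega=S_1+\dots+S_d$. We call the sets $S_i$ **slots**, and write $\Omega_i$ for the sum of all slots other than $S_i$. Put

$$E_i(\varphi)=\sum_{M\in\Omega_i}V_{S_i}\bigl(\varphi(M+\cdot)\bigr).$$

For a set $U_0$ of elements, let $E_0(\varphi)$ be the sum of $(\varphi(M+x)-\varphi(M+y))^2$ over all pairs $\{M+x,M+y\}\subseteq\Omega$ with $x,y\in U_0$.

The next statement is an Efron–Stein inequality for overlapping slots. Its first coefficient does not depend on the number of slots inside $U_0$, which will be essential.

**PROPOSITION 7.** *Suppose that $S_i\subseteq U_0$ for all $i>k$, and let $\mu=1+\max(k,|U_0|)$. Then*

$$V_\Omega(\varphi)\le O(\mu^{16})\sum_{i=1}^kE_i(\varphi)+O(\mu^{17}d^8)\,E_0(\varphi).$$

*The case $k=d$, $U_0=\emptyset$ is included.*

**PROOF.** Let π replace every element of $U_0$ by a symbol $*$ and then delete $d-k$ copies of $*$. It maps Ω onto $\Omega^*=S_1^*+\dots+S_k^*$, where $S_i^*$ is the image of $S_i$ under the replacement. The weights $c(Q)=|\pi^{-1}(Q)|$ are Lorentzian by (F2): merge the elements of $U_0$, and differentiate $d-k$ times in the variable $*$.

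Let $\bar\varphi$ be the average of φ on each fiber of π. The fibers are M-convex, so Proposition 6 gives

$$\sum_{M\in\Omega}(\varphi(M)-\bar\varphi(M))^2\le O(d^7)E_0(\varphi). \tag{2}$$

This settles the case $k=0$, so assume $k\ge1$.

*Neighboring fibers have similar size.* We claim that

$$c(Q)\le\mu^2c(\hat Q)\quad\text{whenever }Q\text{ and }\hat Q=Q-t+t'\text{ lie in }\Omega^*. \tag{3}$$

Assume $t\ne t'$. Fix $\hat M\in\pi^{-1}(\hat Q)$, and let $M\in\pi^{-1}(Q)$. If $t\ne*$, an exchange with $\hat M$ replaces $t$ in $M$ by $t'$ or by an element of $U_0$. If $t'\ne*$ and $t'$ has not yet been added, a further exchange replaces an element of $U_0$ by $t'$. The result lies in $\pi^{-1}(\hat Q)$, and each result comes from at most $\mu^2$ multisets $M$. This proves (3).

For $j\le k$, let $c_j(Q')$ count the $M\in\Omega_j$ with $\pi(M)=Q'$. Add a new private element to $S_j$ and apply (3) to the enlarged sum. This shows that

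$$c(Q'+t)\le\mu^2c_j(Q')\quad\text{for }Q'\in\Omega_j^*,\ t\in S_j^*. \tag{4}$$

Also, regarding $\bar\varphi$ as a function on $\Omega^*$, we have

$$E_j(\bar\varphi)\ge\sum_{Q'\in\Omega^*_j}\frac{c_j(Q')}{|S_j^*|}\sum_{\{u,u'\}\subseteq S_j^*}\bigl(\bar\varphi(Q'+u)-\bar\varphi(Q'+u')\bigr)^2. \tag{5}$$

*Routing exchanges through slots.* Let $A(Q')=\{t:Q'+t\in\Omega^*\}$. Proposition 6 and (3) give

$$V_c(\bar\varphi)\le O(\mu^9)\sum_{Q'}\ \sum_{t,t'\in A(Q')}\frac{c(Q'+t)}{|A(Q')|}\bigl(\bar\varphi(Q'+t)-\bar\varphi(Q'+t')\bigr)^2. \tag{6}$$

Fix a term with $t\neq t'$, and view the $k+1$ members of $J=Q'+t+t'$ as distinct tokens. Both $J-t'$ and $J-t$ have perfect matchings to the $k$ slots. The union of these matchings contains an alternating path

$$t'=u_0,\ j_1,\ u_1,\ \dots,\ j_l,\ u_l=t\qquad(l\le k)$$

of tokens $u_i$ and slots $j_i$. Shifting the matching along this path shows that both $J-u_{i-1}-u_i$ and $Q'$ belong to $\Omega^*_{j_i}$, for every $i$. The second fact gives $|A(Q')|\ge|S^*_{j_i}|$. The first, together with (3) and (4), gives

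$$c(Q'+t)=c(J-u_0)\le\mu^2c(J-u_i)\le\mu^4c_{j_i}(J-u_{i-1}-u_i).$$

Now telescope along $J-u_0,\dots,J-u_l$. By the Cauchy–Schwarz inequality, our term is at most $k\mu^4$ times a sum of terms of (5), with at most one term for each slot. A term of (5) determines $J$, so it is used for at most $(k+1)^2$ terms of (6). Hence

$$V_c(\bar\varphi)\le O(\mu^{16})\sum_{j=1}^kE_j(\bar\varphi).$$

Finally, $V_\Omega(\varphi)=V_c(\bar\varphi)+\sum_\Omega(\varphi-\bar\varphi)^2$ and $E_j(\bar\varphi)\le2E_j(\varphi)+2d\sum_\Omega(\varphi-\bar\varphi)^2$. The claim now follows from (2). □

### 4.2 Induction over the Tree

Losing a polynomial factor at every level would not give a polynomial bound. Instead we charge the losses to the growth of the **entropy** $h(T)=\log|\mathcal R(T)|$, which lies in $[1,|T|]$. The point is that slots of very different cardinality barely interact, whereas many slots of similar cardinality force the entropy to grow.

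**PROOF OF THEOREM 5.** We show by induction that all trees with at most $n$ vertices satisfy

$$\kappa(T)\le R\,|T|\,h(T)^a,$$

where $a$ is an absolute constant and $R=n^{O(1)}$.

Let $S_i=\mathcal R(T_i)$, ordered so that $|S_1|\ge\dots\ge|S_d|$. Put $\Omega=S_1+\dots+S_d$, $h_i=h(T_i)$, and $H=\log|\Omega|$. We omit the argument φ where it is clear.

*Simple bounds.* Deleting leaves one at a time gives $(\varphi(P)-\varphi(\circ))^2\le n\mathcal E$. Hence

$$\kappa(T)\le n|\mathcal R(T)|\qquad\text{and}\qquad V_{\mathcal R(T)}\le V_\Omega+n\mathcal E. \tag{7}$$

A pair of neighbors $M+t$, $M+t'$ determines $M$ and $\{t,t'\}$. This gives the first bound below. The second follows by deleting the leaves of $x$ and of $y$ to connect $M+x$ and $M+y$ through $M+\circ$:

$$E_i\le\kappa(T_i)\,\mathcal E\qquad\text{and}\qquad E_0\le2n|U_0|^2\,\mathcal E. \tag{8}$$

By (7), the induction step follows once we find trees $T'_j$ smaller than $T$ and coefficients $w_j\ge0$ with

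$$V_\Omega\le\Bigl(\sum_jw_j\,\kappa(T'_j)+n^{O(1)}\Bigr)\mathcal E\qquad\text{and}\qquad\sum_jw_j\,h(T'_j)^a\le H^a. \tag{9}$$

Here the term $n^{O(1)}$ must not depend on $R$, and we take $R$ to be that term plus $n$. If $H$ is below an absolute constant, (9) follows from (7). If $d=1$, it follows from (8). So assume that $d\ge2$ and that $H$ is large.

If $l$ slots have distinct representatives other than $\circ$, then $|\Omega|\ge2^l$, so $l\le H$. This has three consequences, the last two by choosing representatives greedily:

- Every $M\in\Omega$ has at most $H+1$ distinct elements.
- A union of slots, each of cardinality at most $m$, has at most $Hm$ elements.
- The number $k$ of slots of cardinality at least $2H$ is at most $H$.

*Case 1: $h_1>0.9H$.* Let $H'=\log|\Omega_1|\ge1$. Since $|S_1||\Omega_1|\le(H+1)|\Omega|$, we have $H'\le0.2H$.

Let $S'$ be the set of elements of $S_1$ that lie in no other slot. The other slots have at most $|\Omega_1|$ elements in total. So $S'$ misses a fraction $\eta\le2^{-0.7H}$ of $S_1$. Addition is injective on $S'\times\Omega_1$, and therefore $H\ge h_1+H'/2$.

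For $M\in\Omega_1$, let $\psi(M)$ and $\psi'(M)$ be the means of $\varphi(M+\cdot)$ over $S_1$ and over $S'$. Addition maps $S_1\times\Omega_1$ onto Ω. Decomposing the variance on this product gives

$$V_\Omega\le E_1+|S_1|\,V_{\Omega_1}(\psi).$$

The deviations from $\psi(M)$ over $S'$ and over $S_1\setminus S'$ sum to zero. So the Cauchy–Schwarz inequality gives $|S_1|(\psi(M)-\psi'(M))^2\le4\eta\,V_{S_1}(\varphi(M+\cdot))$.

Let $T'$ be $T$ with $T_1$ removed. Convexity and the injectivity above give

$$|S'|\,V_{\Omega_1}(\psi')\le\sum_{t\in S'}V_{\Omega_1}(\varphi(\cdot+t))\le\kappa(T')\,\mathcal E .$$

In the last step we extend each function to $\mathcal R(T')$ by giving the empty tree the value of the one-vertex tree. Combining these bounds yields

$$V_\Omega\le\bigl((1+8\eta)\kappa(T_1)+4\kappa(T')\bigr)\mathcal E .$$

Put $y=H'/H\in[1/H,0.2]$. Then $h_1/H\le1-y/2$, $h(T')/H\le2y$, and $8\eta\le y/4$. For $a\ge5$ we get

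$$(1+8\eta)(1-y/2)^a+4(2y)^a\le1-y/2+y/4+y/4=1 .$$

This is (9).

*Case 2: $h_1\le0.9H$.* Cut the ordered list of slots wherever $|S_i|\ge H^4|S_{i+1}|$, and call the pieces *clusters*. All slots with $i>k$ lie in the last cluster.

Obtain $S'_i$ from $S_i$ by removing all elements of slots in later clusters. This removes at most an $H^{-3}$ fraction of $S_i$, and it removes nothing in the last cluster. Different clusters now use disjoint elements. So $\Omega'=S'_1+\dots+S'_d$ is the Cartesian product of the cluster sums.

We first compare Ω with $\Omega'$. Let $b$ be the mean of φ on $\Omega'$. Every member of $\Omega\setminus\Omega'$ has the form $M+t$ with $M\in\Omega_i$, $t\in S_i\setminus S'_i$, and $i\le k$. Let $\psi_i(M)$ be the mean of $\varphi(M+\cdot)$ over $S_i$. Then

$$(\varphi(M+t)-b)^2\le2(\varphi(M+t)-\psi_i(M))^2+\frac2{|S_i|}\sum_{t'\in S_i}(\varphi(M+t')-b)^2 .$$

Summing over $i$, $M$, and $t$ gives

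$$\sum_{\Omega\setminus\Omega'}(\varphi-b)^2\le2\sum_{i=1}^kE_i+2kH^{-3}(H+1)\sum_\Omega(\varphi-b)^2 .$$

The last coefficient is at most $1/2$. Hence $V_\Omega\le2V_{\Omega'}+4\sum_{i=1}^kE_i$.

Next apply the ordinary Efron–Stein inequality to the product $\Omega'$, and then Proposition 7 to each cluster. For a cluster with no slot beyond the $k$-th, take $U_0=\emptyset$. Otherwise let $U_0$ be the union of the slots with $i>k$, which has at most $2H^2$ elements. The resulting forms on $\Omega'$ are bounded by the corresponding forms on Ω. Using (8) for $E_0$, we obtain

$$V_\Omega\le\sum_{i=1}^kw_iE_i+n^{O(1)}\mathcal E .$$

Here $w_i=O(H^{32})$ in all cases. Moreover, $w_i=O(k_i^{16})$ if the cluster of $i$ consists of $k_i$ slots, all among the first $k$.

Slots with $h_i<4\log H$ have $\kappa(T_i)\le n^5$ by (7), so their terms can be absorbed into $n^{O(1)}\mathcal E$. It remains to treat the slots with $h_i\ge4\log H$.

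Every $I\subseteq\{1,\dots,k\}$ satisfies $|\Omega|\ge\prod_{j\in I}|S_j|/|I|!\ge\prod_{j\in I}(|S_j|/H)$. Therefore

$$\sum_{j:\,h_j\ge2\log H}h_j\le2H. \tag{10}$$

Fix $i$ with $h_i\ge4\log H$. By (10), at most $4H/h_i$ slots have $h_j\ge h_i/2$. There are two possibilities.

- All slots in the cluster of $i$ have $h_j\ge h_i/2$. Then $w_i=O((H/h_i)^{16})$.
- The entropies in that cluster descend from $h_i$ to below $h_i/2$, in steps smaller than $4\log H$. Then $h_i/(8\log H)\le4H/h_i$. For large $H$ this implies $H\le(H/h_i)^4$, and so $w_i=O((H/h_i)^{128})$.

Thus $w_i\le c_0(H/h_i)^{128}$ for an absolute constant $c_0$. Using (10) once more, for $a\ge129$ we get

$$\sum_{i:\,h_i\ge4\log H}w_i\,(h_i/H)^a\le2c_0\cdot0.9^{\,a-129}.$$

This is at most $1$ for a large enough absolute constant $a$. Together with (8), this proves (9). □

### 4.3 Frequency-Based Sampling

Theorem 5 and (F5) give an exact uniform sampler for $\mathcal R(T)$. This provides the second step of a two-step procedure. The first step must choose a tree in proportion to a count that we cannot compute exactly. We use estimates of these counts, in a way that affects only the running time.

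For a record $D$ and a vertex $v$ of $D$, let $T_{D,v}$ be the component of $v$, rooted at $v$.

**Algorithm 2** Frequency-based Sampling of Trees

```
Require: nonempty dataset of labeled forests
Returns: random pattern, distributed in proportion to frequency

1. draw (D,v) with probability proportional to |R(T_{D,v})|
2. draw P' uniformly from R(T_{D,v}); if P' is empty, go to 1
3. let P be P' with its root forgotten, and let j be the number of
   pairs (v',P'') such that P'' in R(T_{D,v'}) is a rooted version of P
4. with probability 1/j return P, else go to 1
```

**THEOREM 8.** *On any nonempty dataset of labeled forests, a pattern can be drawn exactly in proportion to its frequency in expected time $\|\mathcal D\|^{O(1)}$. The same holds for area and for every fixed positive integer power of frequency.*

**PROOF.** Let $N=\|\mathcal D\|$. Steps 1 and 2 produce a uniform triple $(D,v,P')$. After step 4, all pairs $(D,P)$ with $P\in\mathcal L(D)$ are equally likely, which gives the frequency distribution. Since $j\le N^2$, the expected number of rounds is at most $2N^2$.

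It remains to implement step 1. Grow each $T_{D,v}$ from the empty tree, one vertex at a time. Let $\mathcal X$ consist of the empty tree and all later stages, indexed by $D$, $v$, and their size. Then $s=|\mathcal X|\le N^2+1$. Write $\mathcal R_x$ for the pattern set of a stage $x$, with $\mathcal R_x=\{\circ\}$ for the empty tree.

The sets of consecutive stages are nested. Their sizes differ by a factor of at most $N+1$, because each new pattern arises from an old one by adding a vertex with a known label. We estimate these ratios by uniform sampling and membership tests. In expected polynomial time this gives rationals $\omega_x\in[2^{-N},1]$ such that $\omega_x|\mathcal R_x|\in[1/2,2]$ for all $x$, except with probability $2^{-N^2}$.

Consider the following tempering chain on $\mathcal X$. From $x$, draw $y\in\mathcal X$ and $P\in\mathcal R_x$ uniformly. If $P\in\mathcal R_y$, move to $y$ with probability $\min(1,\omega_y/\omega_x)$. Otherwise stay. Whatever the estimates are, this chain is reversible for the weights $\omega_x|\mathcal R_x|$, since the flow between $x$ and $y$ is

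$$\min(\omega_x,\omega_y)\,|\mathcal R_x\cap\mathcal R_y|/s>0 .$$

Draw an exactly stationary state $x$ by (F6). Reject it unless it is a final stage $T_{D,v}$. Accept a final stage with probability $\omega_{\min}/\omega_x$, where $\omega_{\min}$ is the least weight of a final stage, and repeat after any rejection. The accepted stage is distributed exactly in proportion to $|\mathcal R_x|$.

If the estimates are accurate, all stationary weights lie in $[1/2,2]$, and consecutive stages have flow at least $1/(2s(N+1))$. The cover time is then polynomial, and the acceptance probability is at least $1/(4s)$. Otherwise the cover time and the inverse acceptance probability are still $2^{O(N)}$. This case therefore adds only a polynomial amount to the expected time.

For area, additionally accept $P$ with probability $|P|/N$. For the $c$-th power of frequency, accept $P$ with probability equal to the $(c-1)$-th power of its frequency. This probability is computable in polynomial time and is at least $N^{1-c}$. □

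Combining the two halves of the paper gives the classification.

**COROLLARY 9.** *Assume NP ≠ RP. Let $\mathcal G$ be a graph class that is closed under taking subgraphs and under gluing two members at one vertex. In the subgraph language, and likewise in the subtree language, datasets over $\mathcal G$ admit frequency-based sampling in expected polynomial time if and only if $\mathcal G$ contains only forests. This holds with or without labels, and both for exact sampling and for total variation error $1/2$.*

**PROOF.** If $\mathcal G$ contains only forests, apply Theorem 8. Otherwise it contains an edge and an ℓ-cycle for some ℓ. It then contains all ℓ-cacti, and Theorem 1 applies. □

## 5. CONCLUSION

We showed that, unless NP = RP, efficient frequency-based sampling already fails on cacti, although their patterns can be listed efficiently. On a single rooted tree, by contrast, the simplest walk on patterns mixes rapidly, and this suffices for exact sampling from datasets of forests. Both results come from the structure of the multisets of branches that a vertex can carry.

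The results are worst-case complexity statements. The exponent in Theorem 5 is in the hundreds, so determining the true mixing time of the leaf walk is the main step toward a practical guarantee. Our hard instances have vertices of unbounded degree, and their typical patterns are large. Theorem 1 therefore does not cover graphs of bounded degree, such as molecular graphs, or samplers restricted to small patterns. Disconnected patterns are also not covered, since the reduction uses connectivity to keep its padding intact.

## 6. REFERENCES

[1] M. Al Hasan and M. J. Zaki. Output space sampling for graph patterns. *PVLDB*, 2(1):730–741, 2009.

[2] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019. arXiv:1811.01816.

[3] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? In *STOC*, 2021.

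[4] A. Barvinok. Enumerating contingency tables via random permanents. *Combinatorics, Probability and Computing*, 17, 2008.

[5] D. Bekkoucha, A. Ouali, and B. Crémilleux. Frequency-based constrained sampling for interval patterns. arXiv:2606.09666, 2026.

[6] M. Boley and H. Grosskreutz. Approximating the number of frequent sets in dense data. *Knowledge and Information Systems*, 21(1):65–89, 2009.

[7] M. Boley, C. Lucchese, D. Paurat, and T. Gärtner. Direct local pattern sampling by efficient two-step random procedures. In *KDD*, 2011.

[8] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192(3), 2020.

[9] P. Brändén, J. Leake, and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. *Israel Journal of Mathematics*, 253, 2023. arXiv:2008.05907.

[10] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

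[11] V. Chaoji, M. Al Hasan, S. Salem, J. Besson, and M. J. Zaki. Origami: A novel and effective approach for mining representative orthogonal graph patterns. *Statistical Analysis and Data Mining*, 1(2):67–84, 2008.

[12] Z. Chen and S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.

[13] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354(3), 2006.

[14] L. Diop, C. T. Diop, A. Giacometti, D. Li, and A. Soulet. Sequential pattern sampling with norm constraints. In *ICDM*, 2018.

[15] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

[16] L. A. Goldberg and M. Jerrum. Counting unlabelled subtrees of a tree is #P-complete. *LMS Journal of Computation and Mathematics*, 3, 2000.

[17] T. Horváth and J. Ramon. Efficient frequent connected subgraph mining in graphs of bounded tree-width. *Theoretical Computer Science*, 411, 2010.

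[18] M. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

[19] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3):429–448, 1989.

[20] D. W. Matula. Subtree isomorphism in $O(n^{5/2})$. *Annals of Discrete Mathematics*, 2, 1978.

[21] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[22] OpenAI. An FPRAS for common integer polymatroid bases with binary capacities. Preprint, github.com/openai/math, 2026.

[23] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27(2), 1998.

[24] A. Read-McFarland and D. Štefankovič. The hardness of sampling connected subgraphs. In *LATIN*, 2020.
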